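# Personalizing Many Decisions at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the stochastic contextual bandit with $k$ arms and $d$ covariates whose $k\times d$ parameter matrix has rank $r$. Under margin, arm-optimality and diversity conditions, Hamidi, Bayati and Gupta obtained regret of order $r^2(k+d)\log^2T$. They assumed that the matrix is incoherent and well conditioned, and that accurate matrix estimators are supplied. We give a polynomial-time algorithm whose regret is $O\big((r(k+d)+k\log^2k)\log T\big)$ plus a term that does not depend on $T$. It needs no assumption about estimators or singular values. If the margin condition holds arm by arm, it needs no incoherence either. We also prove a lower bound. When $r$ is at least a fixed power of $k$, the two bounds show that the minimax regret for long horizons is $\Theta(r(k+d)\log T)$. For ranks down to order $\log k$, they agree up to powers of $\log k$.

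## 1 Introduction

A platform that personalizes its decisions learns from the same users it serves, and each poor decision made while learning has a cost. Linear contextual bandits model this trade-off. When contexts are i.i.d. and rarely fall near a decision boundary, Goldenshluger and Zeevi [8] showed that the cost, or regret, can be logarithmic in the horizon $T$.

The coefficient of the logarithm matters when the number of covariates $d$ or the number of arms $k$ is large. Bastani and Bayati [3] reduced the dependence on $d$ through sparsity. Song and Zhou [20] proved that $d\log T$ is the optimal rate for two arms in low dimension. Hamidi, Bayati and Gupta [10] let both $k$ and $d$ be large and assumed that the parameter matrix has rank $r$. Their algorithm, REAL-Bandit, has regret of order $r^2(k+d)\log^2(kdT)$. We know of no later improvement in this setting, and of no lower bound that reflects the rank. This paper supplies both.

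**Contributions.** *(1) A smaller regret.* Our algorithm, VAL-Bandit (Validated and Low-rank), replaces $r^2\log^2T$ by $r\log T$ in the leading term (Theorem 1). *(2) Fewer assumptions.* The theorem of [10] assumes tail bounds for its estimators, and its constants grow as the $r$-th singular value shrinks. We prove all the estimation bounds we use, and no singular value enters them. Incoherence matters only if near-ties are concentrated on a few arms. *(3) Constants free of the dimension.* For well-conditioned covariates, the constants in [10] contain a factor $d^{3/2}$, so that bound always exceeds $kd$ (Remark 2). Ours avoids this factor when contexts near the decision boundaries have bounded fourth moments. *(4) Optimality.* Theorem 2 matches the leading term, including its dependence on the noise level and the margin constant.

**Other related literature.** Low-rank structure has also been used in bilinear bandits [12], bandits with finitely many contexts [11, 17], multi-task bandits [24] and assortment-pricing models [4]. These settings differ from ours, and their worst-case regret bounds grow polynomially in $T$.

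We borrow several ideas. Refitting each row on an estimated subspace is the row-enhancement step of [10]. Our analysis of it uses the fact that low-rank approximation needs no spectral gap [6]. Exploring first and then acting greedily follows [20], and our nuclear-norm argument follows [19, 13, 9]. Our exploration phase adapts a scheme from adaptive matrix completion and lifelong learning [14, 2]: try the current subspace, and learn from scratch only when that fails. Bounds on the number of failures appear in [5, 23], and we derive ours by the determinant argument of [1]. The use of the van Trees inequality for regret lower bounds follows [8].

**Organization.** §2 fixes notation and §3 describes the algorithm. §4 contains the assumptions, the main theorem and its proof. §5 proves the lower bound. The lemmas are proved in the appendix.

## 2 Setting and notation

Let $k,T\ge2$ and $1\le r\le\min(k,d)$. The unknown matrix $\mathbf B\in\mathbb R^{k\times d}$ has rows $B_1,\dots,B_k$. In round $t$ a policy sees a context $X_t$, pulls an arm $\pi_t\in[k]$ and receives $y_t=\langle B_{\pi_t},X_t\rangle+\xi_t$. The contexts are i.i.d. copies of a random vector $X$ with unknown law. As in [10], the noise variables are i.i.d., centered, $\sigma$-sub-Gaussian and independent of the contexts. Their variance is unknown. The regret is
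$$R_T=\sum_{t\le T}\mathbb E\Big[\max_a\langle B_a,X_t\rangle-\langle B_{\pi_t},X_t\rangle\Big].$$

A random vector $Y$, not necessarily centered, is *$K$-sub-Gaussian* if $\mathbb E\exp(\langle v,Y\rangle^2/K^2)\le2$ for every unit vector $v$. We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_{op}$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. For a matrix $\mathbf\Theta$ with rows indexed by a set of arms, the *greedy rule* $\pi_{\mathbf\Theta}(x)$ is the smallest maximizer of $\langle\Theta_a,x\rangle$ in that set.

The *advantage* of arm $a$ at $z$ is
$$g_a(z)=\langle B_a,z\rangle-\max_{a'\ne a}\langle B_{a'},z\rangle .$$
Advantages are measured in absolute terms in [8, 3] and relative to $\|X\|$ in [10]. To cover both conventions, fix a function $\nu$ with $\nu(X)>0$ almost surely. Put $Z=X/\nu(X)$, and let $\bar x$ be a constant with $\mathbb E[\nu(X)\mid Z]\le\bar x$. The algorithm does not use $\nu$.

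For a gap parameter $h>0$, define the events $U_a=\{g_a(Z)>h\}$ and $V_a=\{g_a(Z)>-h\}$. The set of *optimal arms* is $\mathcal K=\{a:\mathbb P(V_a)>0\}$, and $m=|\mathcal K|$. Almost surely the best arm lies in $\mathcal K$. Let $\mathbf B_{\mathcal K}$ be the submatrix of optimal rows and $\Pi$ the orthogonal projector onto its column space. The *coherence* is
$$\mu=\max\Big\{1,\ \frac mr\max_{a\in\mathcal K}\|\Pi e_a\|^2\Big\}.$$
It does not depend on the singular values of $\mathbf B_{\mathcal K}$.

The letters $c,C$, with or without subscripts, denote positive constants that depend only on the parameters $K,\gamma,p,q$ of §4. The dependence is at most polynomial.

## 3 Algorithm

VAL-Bandit has two phases. A pilot phase estimates every row to a fixed accuracy $\varepsilon$ and identifies $\mathcal K$. The algorithm then acts greedily on $\mathcal K$, in epochs of doubling length. Its inputs are $T$, $\sigma$, $h$ and the parameters $r,b,K,\gamma,p,q$ of §4. Set
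$$\varepsilon=\min\Big\{\sigma,\frac{c_1h}{\sqrt{\log k}}\Big\},\quad \alpha=\frac{\varepsilon}{C_1},\quad \tau=\log(kT),\quad J=\min\Big\{k,\Big\lceil2r\log_2\Big(4+\frac{4b^2}{\alpha^2}\Big)\Big\rceil\Big\}.$$
The sample sizes, rounded up, are
$$n_1=C_3\frac{\sigma^2}{\alpha^2}(J+d+\tau),\quad n_2=C_3\frac{\sigma^2}{\alpha^2}(J+\tau),\quad n_3=C_3\frac{\sigma^4}{\alpha^4}\tau,\quad n_4=C_3k\tau,\quad N_0=C_3(r+\log k).$$
The proofs fix a small constant $c_1$ and large constants $C_1,C_2,C_3$.

**The pilot estimator.** Without incoherence, a single arm may use a direction that no other arm reveals. We therefore validate each row on fresh data. The mean squared residual of an estimate equals the noise variance plus its prediction error. Since all arms share the noise variance, one accurately estimated arm serves as a reference for the others.

The call $\mathrm{LS}(a,W,n)$ pulls arm $a$ for $n$ rounds and returns the least-squares estimate within the subspace $W$. The call $\mathrm{MSE}(a,\theta)$ pulls arm $a$ for $n_3$ rounds and returns the average of $(y_t-\langle\theta,X_t\rangle)^2$.

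> **Algorithm 1: Pilot**
>
> 1. Set $B^0_1=\mathrm{LS}(1,\mathbb R^d,n_1)$, $v_1=\mathrm{MSE}(1,B_1^0)$ and $W=\mathrm{span}(B^0_1)$.
> 2. For $a=2,\dots,k$, set $B^0_a=\mathrm{LS}(a,W,n_2)$. If $\mathrm{MSE}(a,B_a^0)>v_1+C_2\alpha^2$, *reject* this estimate, set $B_a^0=\mathrm{LS}(a,\mathbb R^d,n_1)$, and replace $W$ by $W+\mathrm{span}(B_a^0)$.
> 3. Pull arm 1 for $n_4$ rounds. Let $\widehat{\mathcal K}$ be the set of arms $a$ with $\pi_{\mathbf B^0}(X_t)=a$ in at least $pn_4/(4k)$ of these rounds.

**The epoch estimator.** This estimator takes $2N$ observations $(X_{ai},y_{ai})$ of each arm in $\widehat{\mathcal K}$ and proceeds in three steps.

1. If $N\ge C_3d$, compute each row of $\bar{\mathbf B}$ by ordinary least squares on the first $N$ observations of that arm. Otherwise put $\lambda_N=C_3\sigma\sqrt{(|\widehat{\mathcal K}|+d)/N}$ and let $\bar{\mathbf B}$ solve the convex program
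$$\min_{\mathbf\Theta}\ \frac1N\sum_{a\in\widehat{\mathcal K}}\sum_{i\le N}(y_{ai}-\langle\Theta_a,X_{ai}\rangle)^2+\lambda_N\|\mathbf\Theta\|_*\quad\text{subject to}\quad\max_a\|\Theta_a-B^0_a\|\le\varepsilon. \tag{1}$$
2. Let $W$ be the span of the top $\min(r,|\widehat{\mathcal K}|)$ right singular vectors of $\bar{\mathbf B}$.
3. Refit each row by least squares within $W$, using its last $N$ observations. Project the result onto the ball of radius $\varepsilon$ around $B_a^0$ to obtain $\widehat B_a$.

**The VAL-Bandit algorithm.** The projection in step 3 keeps every greedy rule close to the optimal one. As a result, each optimal arm keeps receiving informative observations without further forced sampling.

> **Algorithm 2: VAL-Bandit**
>
> 1. Run Algorithm 1, and let $\widehat{\mathbf B}$ consist of the rows $B_a^0$ with $a\in\widehat{\mathcal K}$.
> 2. For $N=N_0,2N_0,4N_0,\dots$, play $\pi_{\widehat{\mathbf B}}$ until each arm in $\widehat{\mathcal K}$ has $2N$ new observations. Then recompute $\widehat{\mathbf B}$ by the epoch estimator, using the first $2N$ new observations of each arm.

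The computation consists of least-squares fits, $O(\log T)$ singular value decompositions and $O(\log 2d)$ convex programs.

## 4 Analysis

We state the assumptions and the main theorem, compare them with [10], and then give the proof.

**Assumption 1 (Parameter set).** The rank of $\mathbf B$ is at most $r$, and $\|B_a\|\le b$ for all $a$.

**Assumption 2 (Margin condition).** Let
$$F_a(u)=\sup_{\|v\|=1}\mathbb E\big[(1+\langle v,Z\rangle^4)\,\mathbb I\{|g_a(Z)|<\min(u,h)\}\big].$$
There is $L_1\ge1/h$ such that $\sum_{a\in\mathcal K}F_a(u)\le L_1u$ for all $u>0$.

We write $L_\infty$ for any constant $L_\infty\ge L_1$ such that $F_a(u)\le L_\infty u/m$ for all $a$ and $u$. The choice $L_\infty=mL_1$ always works. When the margin condition holds arm by arm, $L_\infty$ is comparable to $L_1$.

**Assumption 3 (Arm optimality).** For each $a\in\mathcal K$, $\mathbb P(U_a)\ge p/m$ and $\mathbb P(V_a)\le q/m$.

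**Assumption 4 (Diversity).** $X$ and $Z$ are $K$-sub-Gaussian. For each $a\in\mathcal K$, the law of $X$ given $V_a$ is $K$-sub-Gaussian, and $\mathbb E[XX^\top\mid U_a]\succeq\gamma I$.

**Theorem 1.** *Suppose Assumptions 1–4 hold. Put $L=\min\{L_\infty,\mu L_1\}$, $L'=\min\{L_\infty,r\mu L_1\}$ and $H=\sigma^2/\varepsilon^2\le1+C\sigma^2h^{-2}\log k$. Then Algorithm 2 satisfies*
$$R_T\le C\bar x\sigma^2\,r(m+d)\big(L\log T+L'\log2d\big)+Cb\Big(H^2k\log(kT)+H\,r(k+d)\log\big(2+\tfrac b\varepsilon\big)\Big).$$
*In particular, treat $K,\gamma,p,q,b,\sigma,h,\bar x$ and $L_\infty$ as constants, and let $T\ge k+d$. Then, whatever the coherence and singular values of $\mathbf B$,*
$$R_T=O\Big(\big(r(m+d)+k\log^2k\big)\log T+r(k+d)\log k\,\log\log(3k)\Big). \tag{2}$$

If only $\mu$ and $L_1$ are bounded, the coefficient of $\log T$ is still that of (2). The term free of $T$ may then contain $r^2(m+d)\log 2d$.

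**Remark 1 (The assumptions of [10]).** Take $\nu(x)=\|x\|$, so that $\|Z\|=1$. Then Assumptions 1–4 of [10] imply ours, with $\bar x=x_{\mathfrak n}$ and $L_1=\max\{1/h,4kc_0/b\}$ in their notation. Indeed, the number of arms with $|g_a|<u$ is at most twice the number of non-best arms within $u$ of the best. If all arms are optimal, then $\mu\le\mu^{\star2}$, where $\mu^\star=\sqrt{k/r}\,\max_a\|B_a\|/\sigma_r(\mathbf B)$ is their incoherence parameter. Otherwise our $\mu$ refers to the optimal rows only.

We do not use their Assumption 5. It postulates that $n$ pulls recover the whole matrix with squared Frobenius error of order $r(k+d)\log(n)/n$. A pull observes only one row, so the constants in that postulate must absorb a factor of about $k$. This is why their display shows $c_0$ where ours has $kc_0$. The factor $r^2$ that we quote is the one in their abstract, and it results from squaring their Lemma 4. The display in their Theorem 1 shows only one factor of $r$.

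**Remark 2 (Dependence on $d$).** Let $h_0$ be the gap in the units of [10]. On $U_a$ we have $h_0\|X\|<\langle B_a-B_{a'},X\rangle$ for $a'\neq a$. Squaring and averaging gives $h_0^2d\gamma_{\min}\le4b^2\gamma_{\max}$. Their bound has a factor $\sigma^2/h_0^2$, which is therefore at least of order $d$, and a factor $x_{\mathfrak n}\ge\mathbb E\|X\|\gtrsim\sqrt d$. For fixed $b$, $\sigma$ and diversity constants, it is thus at least of order $d^{3/2}r(k+d)\log^2(kdT)$.

When $\|X\|\asymp\sqrt d$, Theorem 1 can instead be applied with $\nu(x)=\|x\|/\sqrt d$. Then $h=h_0\sqrt d$ and $\bar x=O(1)$. In these units the fourth moment in Assumption 2 is a real condition, with the same role as condition (C.V) of [20]. The instances of §5 show that all parameters in (2) can be bounded while $k$ and $d$ grow.

Call a law on $\mathbb R^d$ *regular* if it is $K_1$-sub-Gaussian and its second-moment matrix is at least $\gamma_1I$, where $K_1^2=2K^2\log_2(6q/p)$ and $\gamma_1=\gamma p/(4q)$. The events $U_a$ are disjoint and the events $V_a$ cover the sample space. Hence $p\le1\le q$, and the law of $X$ is regular. The proof of Theorem 1 uses four lemmas.

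**Lemma 1.** *Let the rows of $\mathbf\Theta$ be indexed by a set containing $\mathcal K$, and suppose $\|\Theta_a-B_a\|\le2\varepsilon$ for each row. For $a\in\mathcal K$, the event $\{\pi_{\mathbf\Theta}(X)=a\}$ has probability at least $p/(2m)$, and the law of $X$ given this event is regular. For $a\notin\mathcal K$, it has probability at most $p/(8k)$.*

**Lemma 2.** *With probability at least $1-1/(kT)$ the pilot succeeds, meaning that $\max_a\|B^0_a-B_a\|\le\varepsilon$, that $\widehat{\mathcal K}=\mathcal K$, and that its length is at most*
$$n_0=C\big(H^2k\tau+Hr(k+d)\log(2+b/\varepsilon)\big).$$

**Lemma 3.** *Condition on a successful pilot and on the history before an epoch with parameter $N$. Let $\delta_a=\widehat B_a-B_a$ be the errors at the end of that epoch, and put $\omega_N^2=\sigma^2r(m+d)/(mN)$. Then*
$$\frac1m\sum_{a\in\mathcal K}\mathbb E\|\delta_a\|^2\le C\omega_N^2,\qquad \max_{a\in\mathcal K}\big(\mathbb E\|\delta_a\|^4\big)^{1/2}\le\begin{cases}C\mu\,\omega_N^2&\text{if }N\ge C_3d,\\ Cr\mu\,\omega_N^2&\text{otherwise.}\end{cases}$$

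**Lemma 4.** *Let $(\delta_a)_{a\in\mathcal K}$ be random and independent of $X$, with $\|\delta_a\|\le2\varepsilon$. The greedy rule with rows $B_a+\delta_a$ has expected one-round regret at most*
$$C\bar x\min\Big\{\frac{L_\infty}m\sum_{a}\mathbb E\|\delta_a\|^2,\ \ L_1\max_a\big(\mathbb E\|\delta_a\|^4\big)^{1/2}\Big\}.$$

*Proof of Theorem 1.* We bound the regret of four sets of rounds.

*(a) The pilot.* By Assumptions 3 and 4,
$$\mathbb E\max_a\langle B_a,X\rangle\le\sum_{a\in\mathcal K}\mathbb E\big[|\langle B_a,X\rangle|\,\mathbb I(V_a)\big]\le Cb. \tag{3}$$
The pilot chooses its arm without looking at the current context, so each of its rounds costs at most $Cb$ in conditional expectation. By Lemma 2, the expected number of pilot rounds up to time $T$ is at most $n_0+1$. They contribute at most $Cbn_0$.

*(b) Rounds after a failed pilot.* Each costs at most $2\sum_a\mathbb E|\langle B_a,X\rangle|\le Cbk$. The failure probability is at most $1/(kT)$, so they contribute at most $Cb$.

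For the remaining rounds, condition on a successful pilot and let the algorithm run past time $T$. Lemma 1 applies in every epoch. By the Chernoff bound, an epoch with parameter $N$ lasts more than $t$ rounds with conditional probability at most $me^{-pt/(16m)}$, for every $t\ge8mN/p$. Since $N\ge C_3\log k$, its conditional expected length is at most $CmN$. The rule is fixed within an epoch. By Wald's identity, the expected regret of the epoch is at most $CmN$ times the one-round regret of its rule.

*(c) The first epoch.* By (3) and the regularity in Lemma 1, the one-round regret is at most $Cb$. This epoch contributes at most $CbmN_0\le Cbn_0$.

*(d) Later epochs.* An epoch with parameter $2N$ uses the estimate from the epoch with parameter $N$. By Lemmas 3 and 4, its expected one-round regret is at most $C\bar xL\omega_N^2$ if $N\ge C_3d$. Its total expected regret is therefore at most $C\bar xL\sigma^2r(m+d)$. If $N<C_3d$, the same holds with $L'$ in place of $L$. At most $1+\log_2T$ epochs begin by time $T$, and at most $C\log 2d$ epochs have $N<C_3d$.

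Adding the four contributions proves the theorem. ∎

**Remark 3 (Two variants).** If $T$ is unknown, restart at times $2^{2^j}$. This preserves the order of the $\log T$ terms and multiplies the others by $O(\log\log T)$.

If the full matrix $\mathbf B$ has known coherence $\bar\mu$, validation can be skipped. The second term of Theorem 1 then becomes $CbH\bar\mu r(k+d)\log(kT)$, which has the same $h^{-2}$ dependence as [10]. The argument follows the proof of Lemma 2.

## 5 Lower bound

In Theorem 2 and its proof, $c$ and $C$ are absolute constants.

**Theorem 2.** *Let $s\ge1$ and $4\le r\le d$ be integers, let $\lambda\ge2$, and let $m$ be even with $r\le m\le\min\{k,\,2\lfloor r/(2s)\rfloor^s\}$. There are a context distribution and a set $\mathcal B$ of $k\times d$ matrices with the following properties.*

*(i) Each $\mathbf B\in\mathcal B$ has $m$ optimal arms and satisfies Assumptions 1–4, both for $\nu=1$ and for $\nu(x)=\|x\|/\sqrt d$. The parameters $h,p,q,\gamma,\bar x$ are absolute constants, $b,K\le C\sqrt s$, and $L_1=L_\infty=Cs^2\lambda$.*

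*(ii) With $N(0,\sigma^2)$ noise, every policy satisfies*
$$\sup_{\mathbf B\in\mathcal B}R_T\ge c\lambda\sigma^2r(m+d)\log\Big(1+\frac{T}{160\lambda^2\sigma^2md^2}\Big)+c\min\Big\{\frac{\sqrt T}m,\ \frac{\sigma^2(k-m)\log T}{s^2}\Big\}.$$

Taking $m=2\lfloor k/2\rfloor$, $s=\lceil2/\kappa\rceil$ and $\lambda=2$, and comparing with (2), gives the minimax rate.

**Corollary 1.** *Fix $\kappa\in(0,1)$. Consider the instances satisfying Assumptions 1–4, with the parameters listed before (2) set to suitable constants depending on $\kappa$. Suppose $k$ is large, $k^\kappa\le r<\min(k,d)$, and $\log T\ge C(\log d+\log k\log\log k)$. Then the minimax regret is $\Theta\big(r(k+d)\log T\big)$.*

For smaller ranks, one can take $s=\lceil\log_2m\rceil$ whenever $r\ge4s$. Theorems 1 and 2 then show that the optimal coefficient of $\log T$ is $r(m+d)+k$, up to powers of $\log k$. We do not determine those powers.

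*Proof of Theorem 2.* **Construction.** Put $M=m/2$, $Q=\lfloor r/(2s)\rfloor$, $r'=\lfloor r/2\rfloor$ and $d'=d-sQ\ge d/2$. Choose distinct vectors $u_1,\dots,u_M\in\{0,1\}^{sQ}$, each with exactly one $1$ in each of $s$ consecutive segments of length $Q$. This is possible because $M\le Q^s$.

Let $I$ be uniform on $[M]$. The context is $X=(S,w)$, where $S$ is $8u_I$ plus a vector of independent random signs. The vector $w\in\mathbb R^{d'}$ is independent of $(I,S)$ and has independent coordinates. Its first $r'$ coordinates have law $\frac12\mathrm{Unif}[-1,1]+\frac12\mathrm{Unif}[-1/\lambda,1/\lambda]$, and the others are random signs.

Fix a map $i:[M]\to[r']$ whose fibres differ in size by at most one. There are $m$ arms labelled $(j,\pm)$, with rows
$$B_{(j,\pm)}=\big(u_j,\ \pm(e_{i(j)}+\Theta_j)\big).$$
The other $k-m$ rows are zero. The vectors $\Theta_j$ are described by $G$ blocks of $D$ free parameters, in one of two ways:

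- Each $j$ has its own block, and $\Theta_j$ is supported on $[r']\setminus\{i(j)\}$. Here $(G,D)=(M,r'-1)$.
- Indices with the same $i(j)$ share a block, and $\Theta_j$ is supported on $[d']\setminus\{i(j)\}$. Here $(G,D)=(r',d'-1)$.

In both cases the rank is at most $sQ+r'\le r$. We use the case with the larger product, so that $GD\ge r(m+d)/20$. Each parameter ranges over $[-A,A]$, where $A=1/(4\lambda D)$.

**The assumptions.** We have $d/2\le\|X\|^2\le41d$, so both choices of $\nu$ take values in $[1/2,7]$. Take $h=1/50$. Write $\zeta=w_{i(I)}$ and $\theta=\langle\Theta_I,w\rangle$. Then $|\theta|\le1/(4\lambda)$, and $\theta$ does not involve $\zeta$.

For $j\ne I$ we have $\langle u_I-u_j,S\rangle\ge6$, and also $\langle u_I,S\rangle\ge7$. Hence every other arm trails both arms $(I,\pm)$ by at least $3$, and $g_{(I,\pm)}(X)=\pm2(\zeta+\theta)$. For $a=(j,\pm)$ it follows that
$$\{I=j,\ \pm\zeta>3/4\}\subseteq U_a\subseteq V_a\subseteq\{I=j\}.$$
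The outer events have probabilities $1/(16M)$ and $1/M$, which gives Assumption 3. Given the leftmost event, the coordinates of $X$ are independent with variances at least $1/192$. Given $I$, the vector $X$ is $C\sqrt s$-sub-Gaussian. These facts give Assumption 4.

Finally, $|g_a(Z)|<\min(u,h)$ implies $I=j$ and $|\zeta+\theta|<7u/2$. Given $I$ and the other coordinates, $\zeta$ is bounded by $1$ and has density at most $\lambda/2$. Integrating over $\zeta$ first gives $F_a(u)\le Cs^2\lambda u/m$.

**The first term.** Give the parameters independent priors with density $A^{-1}\cos^2(\pi x/2A)$ on $[-A,A]$. This density has Fisher information $\mathcal I_0=\pi^2/A^2$.

Consider round $t+1$. Condition on the history, the policy's random seed, $I$, and all coordinates of the context except $\zeta$. Let $f(\zeta)=-1$ if the policy pulls $(I,-)$, and $f(\zeta)=1$ otherwise. The loss is at least $2|\zeta+\theta|$ on the set
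$$E=\{\zeta\in[-1/\lambda,1/\lambda]:f(\zeta)\ne\mathrm{sign}(\zeta+\theta)\}.$$
Define the estimator $\hat\theta=\frac12\int_{-1/\lambda}^{1/\lambda}f$. The same integral of $\mathrm{sign}(\zeta+\theta)$ equals $\theta$, so $|\hat\theta-\theta|$ is at most the Lebesgue measure $|E|$. Also $\int_E|\zeta+\theta|\,d\zeta\ge|E|^2/4$, and the density of $\zeta$ is at least $\lambda/4$ on $E$. The expected loss is therefore at least $\frac\lambda8\mathbb E(\hat\theta-\theta)^2$.

The coordinates of $w$ are independent and centered, with variance at least $1/6$. So $\mathbb E(\hat\theta-\theta)^2$ is at least $1/6$ of the expected trace of the posterior covariance of $\Theta_I$.

Let $t_g$ be the expected number of pulls, in the first $t$ rounds, of arms that use block $g$. Then $\sum_gt_g\le t$. Since $|w_i|\le1$, the history has expected Fisher information at most $t_g/\sigma^2$ about each parameter of that block. The van Trees inequality [7] bounds the Bayes squared error below by the reciprocal of the sum of the expected and prior Fisher informations. Apply it conditionally on the other parameters and use Jensen's inequality. Each parameter of block $g$ then has expected posterior variance at least $(t_g/\sigma^2+\mathcal I_0)^{-1}$.

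The index $I$ uses any given block with probability at least $1/(2G)$. By convexity, the Bayes regret in round $t+1$ is at least
$$\frac{\lambda}{96G}\sum_{g}\frac{D}{t_g/\sigma^2+\mathcal I_0}\ \ge\ \frac{\lambda\sigma^2GD}{96\,(t+G\sigma^2\mathcal I_0)}.$$
Summing over $0\le t<T$ and using $G\mathcal I_0\le160\lambda^2md^2$ gives the first term.

**The second term.** Suppose $k>m$, and let $\mathbf B^\circ$ be the matrix with all $\Theta_j=0$. For each zero row $a$, add to $\mathcal B$ the matrix $\mathbf B^{(a)}$ in which that row is replaced by $B^\circ_{(1,+)}+(u_1/(40s),0)$. The rank does not change.

The added reward $\beta=\langle u_1,S\rangle/(40s)$ satisfies $|\beta|\le9/40$, and $\beta\ge7/40$ when $I=1$. So $a$ replaces $(1,+)$ in $\mathcal K$. When $I=1$, we have $g_a(X)=\min\{\beta,2\zeta+\beta\}$ and $g_{(1,-)}(X)=-(2\zeta+\beta)$. The inclusions and the margin calculation above therefore remain valid, with $\beta/2$ in place of $\theta$.

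Let $R^*=\sup_{\mathcal B}R_T$. Under $\mathbf B^\circ$, a pull of a zero row costs at least $3$. Some zero row $a$ is thus pulled at most $R^*/(k-m)$ times in expectation. Its mean reward under $\mathbf B^{(a)}$ is bounded by $9s+2$ in absolute value. Hence the Kullback–Leibler divergence between the histories under $\mathbf B^\circ$ and $\mathbf B^{(a)}$ is at most $\chi=Cs^2R^*/(\sigma^2(k-m))$.

In each round, the event $\{I=1,\zeta>0\}$ has probability $1/m$ and is independent of the past. On it, pulling $a$ costs at least $3$ under $\mathbf B^\circ$, and not pulling $a$ costs at least $7/40$ under $\mathbf B^{(a)}$. By the Bretagnolle–Huber inequality [15, Theorem 14.2], the conditional probabilities of these two mistakes sum to at least $e^{-\chi}/2$. Thus $R^*\ge c(T/m)e^{-\chi}$. Either $\chi\ge\frac12\log T$ or $R^*\ge c\sqrt T/m$, which gives the second term. Averaging the two lower bounds completes the proof. ∎

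**Remark 4 (Good conditioning does not help).** Let $k=m=2Q^s$. The matrix $\mathbf B^\top\mathbf B$ is block diagonal. The nonzero eigenvalues of $\sum_ju_ju_j^\top$ are $M/Q$ and $sM/Q$. The matrix with rows $e_{i(j)}+\Theta_j$ has rank $r'$, and its $r'$-th singular value is at least $\sqrt{M/(2r')}-A\sqrt{MD}\ge\frac34\sqrt{M/(2r')}$. These instances therefore have $\mu^\star\le C\sqrt s$, so the lower bound also holds for the incoherent, well-conditioned matrices of [10].

## Appendix: Proofs of the lemmas

We use three standard facts.

**(T1)** Take $N\ge Cj$ independent samples from a regular law and a fixed subspace of dimension $j$. With probability at least $1-2e^{-cN}$, the empirical second-moment matrix restricted to that subspace has all eigenvalues in $[c,C]$. This is [22, Theorem 5.39] after whitening.

**(T2)** Suppose a random $j\times l$ matrix $\mathbf E$ satisfies $\mathbb Ee^{\langle\mathbf A,\mathbf E\rangle}\le e^{v\|\mathbf A\|_F^2}$ for all $\mathbf A$. We then say it has *proxy* $v$. In that case $\|\mathbf E\|_{op}^2\le Cv(j+l+u)$ with probability at least $1-e^{-u}$. This follows from a union bound over $1/4$-nets of the two unit spheres.

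**(T3)** Let $\Psi=\sup_f|\sum_i(f_i(Y_i)-\mathbb Ef_i(Y_i))|$, where the $Y_i$ are independent, $|f_i|\le M$ and $\sum_i\mathrm{Var}f_i(Y_i)\le v$. Then $\Psi\le C(\mathbb E\Psi+\sqrt{vu}+Mu)$ with probability at least $1-e^{-u}$. This is Talagrand's inequality [18].

We also record a consequence of (T1). Let $\hat\theta$ be the least-squares estimate of $B_a$ within a fixed subspace $W$, from $N\ge C(\dim W+1)$ observations with regular covariates. Outside an event of probability $2e^{-cN}$ that depends only on the covariates,
$$\|\hat\theta-B_a\|\le C\,\mathrm{dist}(B_a,W)+\|e\|, \tag{4}$$
where $e\in W$ has proxy $C\sigma^2/N$ given the covariates. If $W=\mathbb R^d$, then $\hat\theta-B_a=e$.

To see this, let $\mathbf X$ be the design matrix and $\rho=B_a-P_WB_a$. Then $\hat\theta-P_WB_a=(\mathbf XP_W)^+(\mathbf X\rho+\xi)$. By (T1) on $W+\mathrm{span}(B_a)$, we have $\|(\mathbf XP_W)^+\|_{op}\le C/\sqrt N$ and $\|\mathbf X\rho\|\le C\sqrt N\|\rho\|$.

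### Proof of Lemma 1

Let $\mathcal E$ be the event that $|\langle\Theta_a-B_a,Z\rangle|\ge h/2$ for some row $a$. For any prescribed $\eta\in(0,1/2)$, a small enough $c_1$ gives
$$\mathbb P(\mathcal E)\le2k\exp\Big(-\frac{h^2}{16K^2\varepsilon^2}\Big)\le\frac\eta{k^2}. \tag{5}$$
Put $E_a=\{\pi_{\mathbf\Theta}(X)=a\}$. The greedy rule is invariant under scaling and the best arm lies in $\mathcal K$. Hence $U_a\setminus\mathcal E\subseteq E_a\subseteq V_a\cup\mathcal E$ almost surely. For small $\eta$, this gives both probability claims, and also $\mathbb P(E_a)\le2q/m$.

For $a\in\mathcal K$ and a unit vector $v$, Cauchy–Schwarz gives
$$\mathbb E[\langle v,X\rangle^2\mathbb I(E_a)]\ge\frac{\gamma p}m-\frac{CK^2\sqrt\eta}k\ge\frac{\gamma p}{2m},\qquad \mathbb E\big[e^{\langle v,X\rangle^2/2K^2}\mathbb I(E_a)\big]\le\frac{2q}m+\frac{\sqrt{2\eta}}k\le\frac{3q}m .$$
Divide by $\mathbb P(E_a)$, and apply Jensen's inequality to the second bound. This proves regularity. ∎

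### Proof of Lemma 2

Each call to LS or MSE uses fresh samples from the law of $X$. For large $C_3$, each of the at most $5k$ events used below fails with probability at most $e^{-5\tau}$. We work on their intersection.

*Fits.* The error of a full fit (one with $W=\mathbb R^d$) depends on the contexts and noise, but not on the arm. We may therefore generate the data for $J$ full fits in advance. By (4) and (T2), the $J\times d$ matrix $\mathbf E$ of their errors satisfies $\|\mathbf E\|_{op}\le\alpha$. Similarly, while $\dim W\le J$, each restricted fit has error at most $C\,\mathrm{dist}(B_a,W)+\alpha$.

*Tests.* Let $v$ be the value returned by MSE for an estimate with error $\delta$. Its mean is $\mathrm{Var}(\xi)+\mathbb E\langle\delta,X\rangle^2$. By Bernstein's inequality, it deviates from this mean by at most $C(\sigma^2+\|\delta\|^2)\sqrt{\tau/n_3}$. Since $\alpha\le\sigma$, this deviation is at most $\alpha^2+\gamma_1\|\delta\|^2/2$. Hence
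$$\tfrac12\gamma_1\|\delta\|^2-\alpha^2\le v-\mathrm{Var}(\xi)\le C\|\delta\|^2+\alpha^2.$$
In particular, $|v_1-\mathrm{Var}(\xi)|\le C\alpha^2$. Choose $C_2$ so that no arm with $\mathrm{dist}(B_a,W)\le2\alpha$ is rejected. Every accepted estimate then has error at most $C_1\alpha=\varepsilon$, for a suitable $C_1\ge1$.

*The number of rejections.* Let $\mathcal D$ be the current set of fully fitted arms, and suppose $|\mathcal D|\le J$. Put $\mathbf G=\alpha^2I+\sum_{j\in\mathcal D}B_jB_j^\top$. If $B_a^\top\mathbf G^{-1}B_a\le1$, then
$$B_a=\sum_{j\in\mathcal D}x_jB_j+\alpha z\quad\text{with}\quad\|x\|^2+\|z\|^2\le1 .$$
The vector $\sum_jx_jB_j^0\in W$ is then within $\|\mathbf E\|_{op}+\alpha\le2\alpha$ of $B_a$, so $a$ is accepted. Consequently each rejection at least doubles $\det\mathbf G$.

Since the rank is at most $r$, the size $n$ of $\mathcal D$ after a rejection satisfies
$$2^{n-1}\le\det(\mathbf G/\alpha^2)\le\Big(1+\frac{nb^2}{r\alpha^2}\Big)^r.$$
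Using $1+x\le2^{1+x/2}$ with $x=n/r$ gives $n\le2r\log_2(4+4b^2/\alpha^2)$. By induction, $|\mathcal D|\le J$ throughout. Thus every row has error at most $\varepsilon$. The length of the pilot is at most $Jn_1+k(n_2+n_3)+n_4$, which is at most $n_0$ because $J\le k$.

*Identifying $\mathcal K$.* By Lemma 1, the rule $\pi_{\mathbf B^0}$ selects each optimal arm with probability at least $p/(2k)$, and each other arm with probability at most $p/(8k)$. Chernoff bounds give $\widehat{\mathcal K}=\mathcal K$. ∎

For the variant in Remark 3, take $J=\min\{k,\lceil C\bar\mu r\tau\rceil\}$. If $J=k$, fit all arms fully. Otherwise fully fit $J$ independent uniformly drawn arms, and fit every arm within the span of these estimates. Let $\ell_a$ be the rows of the left singular matrix of $\mathbf B$, so that $\|\ell_a\|^2\le\bar\mu r/k$. By the matrix Chernoff bound [21], $\sum_{j\in\mathcal D}\ell_j\ell_j^\top\succeq\frac J{2k}I$ with probability at least $1-re^{-J/(8\bar\mu r)}$. Each $B_a$ is then a combination of the drawn rows with $\|x\|^2\le2\bar\mu r/J\le1$. The proof above applies without tests, and the length is at most $CH\bar\mu r(k+d)\tau$.

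### Proof of Lemma 3

The rule is fixed within the epoch. The first $2N$ observations of the different arms are therefore independent, and those of one arm are i.i.d. By Lemma 1 their covariates are regular. Since $N\ge N_0$, we have $me^{-cN}\le C/N^2$. Put $\mathbf\Delta=\bar{\mathbf B}-\mathbf B_{\mathcal K}$.

*Step 1: the matrix estimate.* We find an event $\mathcal G$ of probability at least $1-C/N^2$ such that
$$\mathbb E\big[\|\mathbf\Delta\|_{op}^4\mathbb I(\mathcal G)\big]^{1/2}\le\frac{C\sigma^2(m+d)}N\ \ \text{if }N\ge C_3d,\qquad \|\mathbf\Delta\|_F^2\,\mathbb I(\mathcal G)\le\frac{C\sigma^2r(m+d)}N\ \ \text{otherwise}. \tag{6}$$
The first bound follows from (4) and (T2), applied conditionally on the covariates.

Suppose now that $N<C_3d$, so that $e^{-(m+d)}\le C/N^2$. Let $\mathbf\Xi$ have rows $N^{-1}\sum_{i\le N}\xi_{ai}X_{ai}$. Split each $X_{ai}$ into its mean and a centered part. The means contribute a matrix with proxy $C\sigma^2/N$. So do the centered parts, conditionally on the noise, provided $\sum_i\xi_{ai}^2\le2\sigma^2N$ for every $a$. That condition fails with probability at most $me^{-N}$. By (T2), $\|\mathbf\Xi\|_{op}\le\lambda_N/4$ with probability at least $1-C/N^2$.

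Define $\mathcal Q(\mathbf D)=N^{-1}\sum_a\sum_{i\le N}\langle D_a,X_{ai}\rangle^2$. Let $\mathbf\Delta''$ be $\mathbf\Delta$ projected on both sides onto the orthogonal complements of the column and row spaces of $\mathbf B_{\mathcal K}$. Put $\mathbf\Delta'=\mathbf\Delta-\mathbf\Delta''$. Then $\|\mathbf\Delta'\|_*\le\sqrt{2r}\|\mathbf\Delta\|_F$ and $\|\bar{\mathbf B}\|_*\ge\|\mathbf B_{\mathcal K}\|_*+\|\mathbf\Delta''\|_*-\|\mathbf\Delta'\|_*$. Because $\mathbf B_{\mathcal K}$ is feasible in (1),
$$0\le\mathcal Q(\mathbf\Delta)\le2\langle\mathbf\Xi,\mathbf\Delta\rangle+\lambda_N\big(\|\mathbf B_{\mathcal K}\|_*-\|\bar{\mathbf B}\|_*\big)\le\tfrac{\lambda_N}2\big(3\|\mathbf\Delta'\|_*-\|\mathbf\Delta''\|_*\big).$$
It follows that
$$\|\mathbf\Delta\|_*\le6\sqrt r\|\mathbf\Delta\|_F,\qquad\mathcal Q(\mathbf\Delta)\le3\lambda_N\sqrt r\|\mathbf\Delta\|_F. \tag{7}$$

We next bound $\mathcal Q$ from below. Let $\rho^2=C_4\sigma^2r(m+d)/N$ and
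$$\mathcal S=\big\{\mathbf D:\ \|\mathbf D\|_F=\rho,\ \|\mathbf D\|_*\le6\sqrt r\rho,\ \max_a\|D_a\|\le2\sigma\big\}.$$
Let $\phi(x)=\min\{x^2,C_5^2\sigma^2\}$, so that $\phi(x)\ge x^2-x^4/(C_5\sigma)^2$. For large $C_5$, regularity gives $\mathbb E\phi(\langle D_a,X_{ai}\rangle)\ge\gamma_1\|D_a\|^2/2$ on $\mathcal S$. Put
$$\Psi=\sup_{\mathbf D\in\mathcal S}\Big|\frac1N\sum_{a,i}\big(\phi(\langle D_a,X_{ai}\rangle)-\mathbb E\phi(\langle D_a,X_{ai}\rangle)\big)\Big|.$$
Define $\mathbf\Xi'$ like $\mathbf\Xi$, with independent random signs in place of the noise. It has proxy $C/N$. The function $\phi$ is $C\sigma$-Lipschitz and vanishes at zero. Symmetrization and contraction [16, Lemma 6.3 and Theorem 4.12] give
$$\mathbb E\Psi\le C\sigma\sqrt r\rho\,\mathbb E\|\mathbf\Xi'\|_{op}\le C\sigma\rho\sqrt{r(m+d)/N}.$$
Apply (T3) with $M=C\sigma^2/N$, $v=C\sigma^2\rho^2/N$ and $u=m+d$. For large $C_4$, it gives $\Psi\le\gamma_1\rho^2/4$ with probability at least $1-e^{-(m+d)}$. Then $\mathcal Q\ge\gamma_1\rho^2/4$ on $\mathcal S$.

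The rows of $\mathbf\Delta$ have norm at most $2\varepsilon\le2\sigma$. So if $\|\mathbf\Delta\|_F>\rho$, then $\rho\mathbf\Delta/\|\mathbf\Delta\|_F\in\mathcal S$, and homogeneity gives $\mathcal Q(\mathbf\Delta)\ge\gamma_1\|\mathbf\Delta\|_F^2/4$. With (7), this proves (6).

*Step 2: the subspace.* Let $\mathbf R=\mathbf B_{\mathcal K}(I-P_W)$, so that $\|R_a\|=\mathrm{dist}(B_a,W)$. The matrix $\bar{\mathbf B}P_W$ is a best approximation of $\bar{\mathbf B}$ of rank at most $r$, in both the operator and Frobenius norms. In either norm, therefore,
$$\|\mathbf R\|\le\|\mathbf\Delta\|+\|\bar{\mathbf B}(I-P_W)\|\le2\|\mathbf\Delta\|.$$
Moreover, $\mathbf R=\Pi\mathbf R$ has rank at most $r$. Hence
$$\sum_a\|R_a\|^2\le4\min\big\{\|\mathbf\Delta\|_F^2,\ r\|\mathbf\Delta\|_{op}^2\big\},\qquad\|R_a\|^2\le\|\Pi e_a\|^2\|\mathbf R\|_{op}^2\le\frac{4\mu r}m\|\mathbf\Delta\|_{op}^2. \tag{8}$$

*Step 3: the refit.* The last $N$ observations of each arm are independent of $W$. The final projection cannot increase the error, because its ball contains $B_a$. Intersect $\mathcal G$ with the events in (4) for all arms. On this intersection $\|\delta_a\|\le C\|R_a\|+\|e\|$, where by (T2) the noise term $\|e\|$ has fourth moment at most $C\sigma^4r^2/N^2$. The complement has probability at most $C/N^2$, and on it $\|\delta_a\|\le2\varepsilon\le2\sigma$. Since $\sigma^2r/N\le\omega_N^2$, both claims follow from (6) and (8). ∎

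### Proof of Lemma 4

Let $a^*$ be a best arm, let $\hat a$ be the greedy arm, and put $\Gamma=\langle B_{a^*}-B_{\hat a},Z\rangle$. Given the errors, $\Gamma$ is a function of $Z$, so the regret is at most $\bar x\,\mathbb E\Gamma$.

Put $Y_a=2|\langle\delta_a,Z\rangle|$. If $\hat a\ne a^*$, then $\Gamma\le\max(Y_{\hat a},Y_{a^*})$, and both arms satisfy $|g_a(Z)|\le\Gamma$. Therefore
$$\Gamma\le\sum_{a\in\mathcal K}Y_a\mathbb I\{Y_a\ge h\}+\sum_{a\in\mathcal K}Y_a\mathbb I\{|g_a(Z)|\le Y_a<h\}.$$

For the first sum, (5) gives $\mathbb P(Y_a\ge h\mid\delta_a)\le k^{-2}$. By Cauchy–Schwarz,
$$\mathbb E[Y_a\mathbb I\{Y_a\ge h\}]\le h^{-1}\mathbb E[Y_a^2\mathbb I\{Y_a\ge h\}]\le\frac{C\,\mathbb E\|\delta_a\|^2}{hk}.$$
Since $1/h\le L_1\le L_\infty$, this sum satisfies both claimed bounds.

For the second sum, take $u>0$ with $\mathbb E\|\delta_a\|^4\le u^4$. Split according to whether $Y_a<u$ or $2^ju\le Y_a<2^{j+1}u$ for some $j\ge0$. Markov's inequality, with the fourth moment in $F_a$, gives
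$$\mathbb E\big[Y_a\mathbb I\{|g_a|\le Y_a<h\}\big]\le uF_a(u)+\sum_{j\ge0}2^{j+1}u\,\frac{16u^4F_a(2^{j+1}u)}{(2^ju)^4}\le Cu\sum_{j\ge0}8^{-j}F_a(2^ju).$$
Applying this conditionally on $\delta_a$ with $u=\|\delta_a\|$ gives the bound with $L_\infty$. Applying it with the common value $u=\max_a(\mathbb E\|\delta_a\|^4)^{1/4}$ and summing over $a$ gives the bound with $L_1$. ∎
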